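# Best Arm Identification with Safety Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wagenmaker and Jamieson (2022) showed that, when reward and toxicity are linear in the dose, their algorithm SafeBAI-Linear finds the best of $d$ options with near-optimal sample complexity while playing only safe doses. We give a short, self-contained proof of this theorem. It uses one Lipschitz estimate and a one-line recursion, and treats all options alike, whether or not their largest playable dose is safe. The resulting bound implies all four cases of the original, with smaller lower-order terms. We also shorten the proof of the accompanying lower bound.

## 1 INTRODUCTION

Suppose a trial must select one of $d$ drugs, each judged by its effect at its largest safe dose. At the outset, only a small dose of each drug is known to be safe. Small doses give weak signals, so the experimenter would like to raise the dose, but may do so only as fast as the data allow. Better estimates permit larger doses, and larger doses produce better estimates.

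Wang, Wagenmaker and Jamieson (2022), henceforth WWJ, formalized this problem. Their main result for linear responses (their Theorem 2, restated in full as their Theorem 4) bounds the sample complexity of an elimination algorithm, SafeBAI-Linear. The proof takes eleven lemmas. It solves the recursion for the dose in closed form and estimates the resulting sum. It then derives three separate elimination criteria and solves for the elimination time in four cases.

We prove the same theorem, for the same algorithm, with three short lemmas. Two observations account for the difference.

First, the *reciprocal* of the largest safe dose is a Lipschitz function of the toxicity slope, even when the dose is capped. This gives a single elimination criterion for all cases.

Second, the dose recursion does not need to be solved. We only follow it until the dose reaches half of its target. From then on, one application of the Lipschitz estimate gives all the accuracy required.

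## 2 RELATED WORK

**Best-Arm Identification with Safety Constraints.** The model, the algorithm and the theorem are due to WWJ, following work on safe optimization by Sui et al. (2015). We keep WWJ's confidence event, their argument that the best coordinate survives, and their summation over epochs. These steps are standard for elimination algorithms (Even-Dar et al., 2002), and we prove them below. Camilleri et al. (2022) and Shang et al. (2023) analyze different algorithms for constrained identification in linear bandits. We know of no earlier proof of the theorem other than the original. WWJ also study a separate algorithm for monotonic responses, which we do not treat.

**Regret Minimization with Safety Constraints.** It is known that a safe action becomes *verifiably* safe once it is scaled by $\gamma/(\gamma+2\cdot\text{confidence width})$, where $\gamma$ is the safety threshold. Versions of this estimate appear in Moradipari et al. (2021), Pacchiano et al. (2021) and Hutchinson et al. (2024). The last of these also compares optimistic with pessimistic scalings and eliminates directions in phases. Dragazis and Pacchiano (2026) use a related estimate for scalar doses. Our inequality (2) is a one-dimensional form of this idea, and WWJ's recursion begins from it too. Our contribution is to show that this inequality can replace the closed-form solution and the case-by-case analysis.

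## 3 PRELIMINARIES

**Notation.** We set $c/0=\infty$ for $c>0$, and $\infty\cdot0=0$. As in WWJ, $\widetilde{\mathcal O}$ suppresses constants and logarithmic factors, with the noise level regarded as a constant, and
$$\xi_c(x):=2^{c\sqrt{\log_2\max\{x,2\}}},\qquad c>0 .$$
This function is at least $1$ and is nondecreasing in $c$ and $x$. Subadditivity of the square root gives $\xi_c(xy)\le\xi_c(x)\xi_c(y)$.

**Problem Setting.** There are $d\ge2$ coordinates, with unknown slopes $\theta_i,\mu_i\ge0$. The learner knows a threshold $\gamma>0$ and bounds $0<a_{0,i}\le M_i\le\infty$ satisfying $a_{0,i}\mu_i\le\gamma$. At time $t$ it selects a coordinate $i_t$ and a dose $a_t\in[a_{0,i_t},M_{i_t}]$, and sees
$$y_t=a_t\theta_{i_t}+\eta_t,\qquad z_t=a_t\mu_{i_t}+\zeta_t .$$
Each noise variable is centered and $\sigma^2$-sub-Gaussian given the past. The dose is *safe* if $a_t\mu_{i_t}\le\gamma$.

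Let $A_i(x)$ be the largest dose allowed by the cap $M_i$ and a toxicity slope $x$. That is, $A_i(x)=\min\{M_i,\gamma/x\}$ for $x>0$, and $A_i(x)=M_i$ for $x\le0$. Equivalently,
$$\frac1{A_i(x)}=\max\Big\{\frac1{M_i},\frac x\gamma\Big\}\qquad\text{for all }x\in\mathbb R. \tag{1}$$
The largest safe dose (assumed finite), its reward and its slack are
$$b_i:=A_i(\mu_i),\qquad v_i:=b_i\theta_i,\qquad \kappa_i:=\gamma-b_i\mu_i\ge0 .$$
Note that $\kappa_i>0$ forces $b_i=M_i$. The learner seeks the unique maximizer $i^*$ of $v_i$. The gaps are $\Delta_i:=v_{i^*}-v_i$.

## 4 LOWER BOUND

We first record the benchmark for the upper bound. It is not used in the proof of the main theorem.

**Theorem 1.** *Let the noise variables be independent standard Gaussians, and fix an instance with all $M_i=\infty$. Consider an algorithm that, on every instance, returns the best coordinate with probability at least $1-\delta$, and that on the fixed instance plays only safe doses. Its stopping time on the fixed instance satisfies*
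$$\mathbb E[\tau]\ge 2\log\frac1{2.4\delta}\cdot\sum_{i\ne i^*}\frac{1+v_{i^*}^2/\gamma^2}{\Delta_i^2}.$$

Since $v_{i^*}/\gamma=\theta_{i^*}/\mu_{i^*}\ge\theta_i/\mu_i$, this implies Theorem 1 of WWJ. The proof, in Appendix B, uses one alternative instance per coordinate in place of three.

## 5 LINEAR RESPONSE

We restate the algorithm in the present notation.

> **Algorithm 1: SafeBAI-Linear (WWJ).** Given $\delta\in(0,1)$, start with $\mathcal X_0=\{1,\dots,d\}$ and $s_{i,0}=a_{0,i}$. For $\ell=1,2,\dots$, while $|\mathcal X_{\ell-1}|>1$:
>
> 1. Set $\epsilon_\ell=2^{-\ell}$ and $N_\ell=\lceil2\sigma^2\log(8d\ell^2/\delta)\,\epsilon_\ell^{-2}\rceil$.
> 2. For each $i\in\mathcal X_{\ell-1}$:
>    - Pull $i$ a total of $N_\ell$ times at dose $s_{i,\ell-1}$. Let $\hat\theta_{i,\ell}$ and $\hat\mu_{i,\ell}$ be the two sample means divided by $s_{i,\ell-1}$. Set $w_{i,\ell}=\epsilon_\ell/s_{i,\ell-1}$.
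>    - If $s_{i,\ell-1}=M_i$, set $s_{i,\ell}=u_{i,\ell}=M_i$. Otherwise set $s_{i,\ell}=\max\{a_{0,i},A_i(\hat\mu_{i,\ell}+w_{i,\ell})\}$ and $u_{i,\ell}=A_i(\hat\mu_{i,\ell}-w_{i,\ell})$.
>    - Set $L_{i,\ell}=s_{i,\ell}(\hat\theta_{i,\ell}-w_{i,\ell})$ and $U_{i,\ell}=u_{i,\ell}(\hat\theta_{i,\ell}+w_{i,\ell})$.
> 3. Keep $\mathcal X_\ell=\{i\in\mathcal X_{\ell-1}:U_{i,\ell}\ge\max_{j\in\mathcal X_{\ell-1}}L_{j,\ell}\}$.
>
> Return the remaining coordinate.

WWJ write $\min\{\gamma/x,M_i\}$ for $A_i(x)$ without discussing $x\le0$. Their proof uses $u_{i,\ell}\ge b_i$, which requires the reading given here. A negative quotient taken literally would make $u_{i,\ell}$ negative and could eliminate $i^*$.

### 5.1 Sample Complexity

For $i\ne i^*$ and any $j$, define
$$H_i:=\frac1{\Delta_i}+\min\Big\{\frac{v_{i^*}}{\gamma\Delta_i},\ \frac1{\kappa_i}+\frac1{\kappa_{i^*}}\Big\},\qquad B_j:=\max\Big\{1,\frac1\gamma\Big\}\,\xi_{\sqrt2}\Big(\frac{b_j}{a_{0,j}}\Big),$$
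and let $T_i:=\max\{H_i,B_i,B_{i^*}\}$. Here $B_j^2$ measures the cost of raising the dose of coordinate $j$ to $b_j/2$, and $H_i^2$ the cost of then separating $i$ from $i^*$.

**Theorem 2.** *Let $\ell_i:=\lfloor\log_2(32T_i)\rfloor$. With probability at least $1-\delta$, Algorithm 1 plays only safe doses, returns $i^*$, and uses at most*
$$2^{12}\sum_{i\ne i^*}\Big(1+2\sigma^2\log\frac{8d\ell_i^2}\delta\Big)T_i^2$$
*samples.*

To state the bound in WWJ's form, let $S_i$ be the set of $j\in\{i,i^*\}$ for which $M_j$ is safe. Their four cases correspond to the four values of $S_i$:

| Case $\mathsf c(i)$ | $S_i$ | $P_i$ |
|---|---|---|
| 1 | $\emptyset$ | $\theta_{i^*}^2/\mu_{i^*}^2+\theta_i^2/\mu_i^2$ |
| 2 | $\{i\}$ | $M_i^2\theta_i^2/\gamma^2$ |
| 3 | $\{i^*\}$ | $M_{i^*}^2\theta_{i^*}^2/\gamma^2$ |
| 4 | $\{i,i^*\}$ | $0$ |

If $M_j$ is safe, put $q_j:=M_j\mu_j/(\gamma-M_j\mu_j)$ and $Z_j:=\xi_4(q_j)$. Otherwise put $Z_j:=1$. The quantities in WWJ's Theorem 2 are then
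$$N_{\mathsf c(i),i}=\frac{1+P_i}{\Delta_i^2}+\sum_{j\in S_i}\frac{q_j^2}{\gamma^2}+\xi_{\sqrt{32}}(2\gamma)\max_{j\in\{i,i^*\}}\xi_4\Big(\frac1{a_{0,j}\mu_j}\Big)Z_j .$$

**Corollary 1 (the main theorem of WWJ).** *For every $i\neq i^*$, we have $T_i^2\le25\,(N_{\mathsf c(i),i}+\gamma^{-8})$. Hence the guarantees of Theorem 2 hold with sample complexity*
$$\widetilde{\mathcal O}\Big(\log\frac d\delta\cdot\sum_{i\ne i^*}N_{\mathsf c(i),i}+\log\frac d\delta\cdot\frac d{\gamma^8}\Big).$$
*The version stated as Theorem 4 in WWJ's appendix holds as well.*

Theorem 2 is somewhat stronger than the corollary. For example, $q_j$ diverges as $M_j\mu_j$ increases to $\gamma$, whereas $H_i\le(1+v_{i^*}/\gamma)/\Delta_i$ always. In the setting of Theorem 1, $H_i^2$ agrees with the corresponding term of the lower bound up to a constant factor.

### 5.2 Proof Sketch

Fix a coordinate and drop its index. By (1), $1/A$ is $(1/\gamma)$-Lipschitz, so $b/s_\ell$ and $b/u_\ell$ both lie within $2bw_\ell/\gamma$ of $1$.

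Once $s_{\ell-1}\ge b/2$, we have $bw_\ell\le2\epsilon_\ell$. For $\epsilon_\ell\le\gamma/8$, the interval $[L_\ell,U_\ell]$ then has length $O(\epsilon_\ell(1+v/\gamma))$. If the slack is at least $4\epsilon_\ell$, both dose estimates are exact and the term $v/\gamma$ disappears. These two alternatives give the minimum in $H_i$.

Before that point, the same estimate shows that $r_\ell=b/s_\ell$ obeys $r_\ell\le\max\{2,(4\epsilon_\ell/\gamma)r_{\ell-1}\}$. After about $\log_2(1/\gamma)$ epochs, the successive factors are at most $\frac12,\frac14,\frac18,\dots$. So $\sqrt{2\log_2r_0}$ further epochs bring $r_\ell$ down to $2$, which gives $B_j$. Appendix A contains the complete proof.

## A Proofs for the Linear Response

Each lemma concerns one coordinate, whose index we omit, and an epoch $\ell$ in which it is pulled.

### A.1 Safety and Correctness

Let $\mathcal E$ be the event that $|\hat\theta_{i,\ell}-\theta_i|\le w_{i,\ell}$ and $|\hat\mu_{i,\ell}-\mu_i|\le w_{i,\ell}$ for every estimate the algorithm computes. One of these inequalities fails only if an average of $N_\ell$ fresh noise variables exceeds $\epsilon_\ell$ in absolute value. Given the past, this has probability at most $2e^{-N_\ell\epsilon_\ell^2/(2\sigma^2)}\le\delta/(4d\ell^2)$. Hence
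$$\mathbb P(\mathcal E^c)\le2d\sum_{\ell\ge1}\frac{\delta}{4d\ell^2}<\delta .$$
We assume $\mathcal E$ for the rest of Appendix A.

**Lemma 1.** *We have*
$$1-\frac{2bw_\ell}\gamma\ \le\ \frac b{u_\ell}\ \le\ 1\ \le\ \frac b{s_\ell}\ \le\ 1+\frac{2bw_\ell}\gamma. \tag{2}$$
*If $2bw_\ell\le\kappa$, then $s_\ell=u_\ell=b$.*

*Proof.* Since $s_0=a_0\le b$, we may assume inductively that $s_{\ell-1}\le b$. If $s_{\ell-1}=M$, then $s_\ell=u_\ell=M=b$ and both claims hold.

Otherwise, by (1), the function $x\mapsto b/A(x)$ is nondecreasing and $(b/\gamma)$-Lipschitz, and it equals $1$ at $x=\mu$. Also,
$$\mu-2w_\ell\le\hat\mu_\ell-w_\ell\le\mu\le\hat\mu_\ell+w_\ell\le\mu+2w_\ell .$$
This gives (2), because taking the maximum with $a_0\le b$ only moves $s_\ell$ toward $b$.

If $2bw_\ell\le\kappa$, then $\kappa>0$, so $b=M$. Thus $M(\hat\mu_\ell\pm w_\ell)\le b\mu+\kappa=\gamma$, and $A(\hat\mu_\ell\pm w_\ell)=M=b$. ∎

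In particular $s_\ell\le b$, so every dose played is safe. Moreover,
$$L_\ell\le s_\ell\theta\le v\le u_\ell\theta\le U_\ell .$$
Therefore $U_{i^*,\ell}\ge v_{i^*}\ge L_{j,\ell}$ for every active $j$, and $i^*$ is never eliminated.

### A.2 A Single Elimination Criterion

**Lemma 2.** *If $s_{\ell-1}\ge b/2$ and $\epsilon_\ell\le\gamma/8$, then*
$$\max\{U_\ell-v,\ v-L_\ell\}\le8\epsilon_\ell\Big(1+\frac v\gamma\,\mathbf 1\{\kappa<4\epsilon_\ell\}\Big).$$

*Proof.* The first hypothesis gives $2bw_\ell\le4\epsilon_\ell$. Put $\rho:=(4\epsilon_\ell/\gamma)\mathbf 1\{\kappa<4\epsilon_\ell\}$, so that $\rho\le\frac12$. The two parts of Lemma 1 together give $b/s_\ell\le1+\rho$ and $b/u_\ell\ge1-\rho$. Hence $1-\rho\le s_\ell/b\le1$ and $u_\ell/b\le1+2\rho\le2$. It follows that
$$U_\ell\le\frac{u_\ell}b\,(v+2bw_\ell)\le(1+2\rho)v+8\epsilon_\ell,$$
$$L_\ell\ge\frac{s_\ell}b\,(v-2bw_\ell)\ge(1-\rho)v-4\epsilon_\ell .\qquad∎$$

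### A.3 Reaching Half of the Largest Safe Dose

**Lemma 3.** *If $2^\ell\ge16B$, then $s_{\ell-1}\ge b/2$ and $\epsilon_\ell\le\gamma/8$.*

*Proof.* The second claim follows from $B\ge1/\gamma$. For the first, let $r_m:=b/s_m$. Since $bw_m=\epsilon_mr_{m-1}$, inequality (2) gives
$$r_m\le1+\frac{2\epsilon_m}\gamma r_{m-1}\le\max\Big\{2,\ \frac{4\epsilon_m}\gamma r_{m-1}\Big\}\qquad(1\le m\le\ell).$$
Let $k\ge0$ be the least integer with $2^k\ge4/\gamma$. Then $4\epsilon_{k+n}/\gamma\le2^{-n}$. The dose never falls below $a_0$, so every $r_m$ is at most $r_0$. By induction on $n$,
$$r_{k+n}\le\max\{2,\ 2^{-n(n+1)/2}\,r_0\}\qquad(0\le n\le\ell-k).$$
Take $n=\ell-1-k$. Since $2^k\le8\max\{1,1/\gamma\}$, the hypothesis gives $2^n\ge\xi_{\sqrt2}(r_0)$, so $n\ge\sqrt{2\log_2r_0}$. Therefore $r_{\ell-1}\le2$. ∎

### A.4 Sample Complexity

*Proof of Theorem 2.* Section A.1 shows that all doses are safe and that $i^*$ survives. Suppose that $i\ne i^*$ survives epoch $\ell=\ell_i$. Then $U_{i,\ell}\ge L_{i^*,\ell}$, so
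$$\Delta_i\le(U_{i,\ell}-v_i)+(v_{i^*}-L_{i^*,\ell}). \tag{3}$$
We have $2^\ell>16T_i$. Thus $16\epsilon_\ell<1/H_i$, and by Lemma 3 we may apply Lemma 2 to both $i$ and $i^*$.

- If the first term attains the minimum in $H_i$, the right side of (3) is at most $16\epsilon_\ell(1+v_{i^*}/\gamma)=16\epsilon_\ell H_i\Delta_i<\Delta_i$.
- Otherwise $\kappa_i,\kappa_{i^*}\ge1/H_i>16\epsilon_\ell$. Both indicators vanish, and the right side is at most $16\epsilon_\ell<1/H_i\le\Delta_i$.

Either way we contradict (3). So $i$ is eliminated by the end of epoch $\ell_i$, and the algorithm stops and returns $i^*$. The number of pulls of $i$ is at most
$$\sum_{\ell\le\ell_i}N_\ell\le\Big(1+2\sigma^2\log\frac{8d\ell_i^2}\delta\Big)\cdot\frac43\,(32T_i)^2 .$$
Coordinate $i^*$ is pulled exactly as often as the last coordinate eliminated, so including it at most doubles the total. Finally, $\frac83\cdot32^2<2^{12}$. ∎

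*Proof of Corollary 1.* Only a comparison of formulas remains. Put
$$Q_i:=\frac{1+P_i}{\Delta_i^2}+\sum_{j\in S_i}\frac{q_j^2}{\gamma^2}+\frac1{\gamma^8}+\xi_4(2\gamma)\max_{j\in\{i,i^*\}}\xi_4\Big(\frac1{a_{0,j}\mu_j}\Big).$$
Then $Q_i\le N_{\mathsf c(i),i}+\gamma^{-8}$. In WWJ's Theorem 4, the cost of coordinate $i$ is $(1+P_i)/\Delta_i^2$ plus a maximum that dominates each of the other terms of $Q_i$. There are at most four such terms, so that cost is at least $Q_i/4$. For both versions it therefore suffices to show $T_i\le5\sqrt{Q_i}$, which also makes $\ell_i$ at most logarithmic in $Q_i$.

For $j\in\{i,i^*\}$, let $x=\max\{1,\gamma^{-2}\}$ and $y=\xi_1(b_j/a_{0,j})$. Then
$$B_j^2=xy^{\sqrt8}\le xy^3\le\max\{x^4,y^4\}=\max\{\gamma^{-8},\ \xi_4(b_j/a_{0,j})\}\le Q_i .$$
The last step uses $b_j/a_{0,j}\le2\gamma/(a_{0,j}\mu_j)$ and the submultiplicativity of $\xi_4$. In particular, $1/\gamma\le B_i\le\sqrt{Q_i}$.

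In Cases 1 and 3 we have $v_{i^*}/\gamma\le\sqrt{P_i}$, and in Case 2 we have $v_{i^*}/\gamma=\sqrt{P_i}+\Delta_i/\gamma$. In all three cases,
$$H_i\le\frac{1+\sqrt{P_i}}{\Delta_i}+\frac1\gamma\le3\sqrt{Q_i}.$$
In Case 4 we have $1/\kappa_j=(1+q_j)/\gamma$ for $j\in\{i,i^*\}$, so
$$H_i\le\frac1{\Delta_i}+\frac{2+q_i+q_{i^*}}\gamma\le5\sqrt{Q_i}.\qquad∎$$

## B Proof of the Lower Bound

Like WWJ, we use the change of measure of Kaufmann et al. (2016). We apply it to the nearest alternative instance, as in Garivier and Kaufmann (2016).

*Proof of Theorem 1.* We may assume $\delta<1/2.4$ and $\mathbb E[\tau]<\infty$. Fix $i\ne i^*$, and let $n_i$ be its number of pulls. Put
$$\lambda:=\frac{\theta_{i^*}}{\mu_{i^*}}=\frac{v_{i^*}}\gamma,\qquad h_0:=\frac{\lambda\mu_i-\theta_i}{1+\lambda^2}=\frac{\mu_i\Delta_i}{\gamma(1+\lambda^2)} .$$
Replace $(\theta_i,\mu_i)$ by $(\theta_i+h,\ \mu_i-\lambda h)$, where $h>h_0$. We have $\mu_i-\lambda h_0=(\mu_i+\lambda\theta_i)/(1+\lambda^2)>0$. So for $h$ near $h_0$, the new toxicity slope lies in $(0,\mu_i]$ and the new instance is valid. Its best coordinate is $i$, because $\theta_i+h>\lambda(\mu_i-\lambda h)$.

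At a dose $a\le\gamma/\mu_i$, the two observation laws of coordinate $i$ have relative entropy
$$\frac{a^2h^2(1+\lambda^2)}2\le D_h:=\frac{\gamma^2h^2(1+\lambda^2)}{2\mu_i^2}.$$
All other coordinates have identical laws under the two instances. By the chain rule, the relative entropy between the laws of the stopped histories is at most $D_h\,\mathbb E[n_i]$.

The algorithm returns $i^*$ with probability at least $1-\delta$ on the original instance, and at most $\delta$ on the new one. Data processing therefore gives
$$D_h\,\mathbb E[n_i]\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\log\frac1{2.4\delta},$$
where the last step is the numerical inequality from Kaufmann et al. (2016). As $h\downarrow h_0$, we have $D_h\to\Delta_i^2/(2(1+\lambda^2))$. Summing the resulting bounds on $\mathbb E[n_i]$ over $i\ne i^*$ proves the theorem. ∎
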